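\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbf{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\wind}{wind}
\DeclareMathOperator{\inte}{int}

\begin{document}
\title[Lie solutions of planar optimal transportation]{Smooth Lie solutions of planar optimal transportation without the Ma--Trudinger--Wang condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix a smooth, twisted, nondegenerate cost on two planar domains which are uniformly $c$-convex with respect to each other, and two smooth positive densities. We show that the equations for the graph of an optimal map are solved by exactly one smooth embedded disc which matches the two boundaries and is spacelike along its own. No curvature condition is imposed on the cost. The disc may fold. It is a graph exactly when the optimal map is continuous, and it is then the graph of that map. For an open dense set of densities, it follows that the optimal map is either a diffeomorphism or discontinuous. The main estimate bounds the area of the disc by pairing its sheets through a persistence barcode.
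\end{abstract}
\maketitle

\section{Introduction}

Let $M,\bar M\subset\R^2$ be smooth closed discs with probability densities $\rho,\bar\rho$, and let $c:M\times\bar M\to\R$ be a cost. Throughout, these data are smooth up to the boundary and the densities are positive. The optimal map $F$ minimizes
\[
\int_M c(x,F(x))\rho(x)\,dx
\]
among maps with $F_\#\rho=\bar\rho$. Writing $D$ and $\bar D$ for derivatives in $x$ and $\bar x$, we use three standard hypotheses.
\begin{itemize}
\item[(A1)] The maps $\bar x\mapsto -Dc(x,\bar x)$ and $x\mapsto-\bar Dc(x,\bar x)$ are injective.
\item[(A2)] $\det D\bar Dc\neq0$ on $M\times\bar M$.
\item[(A4)] The sets $-Dc(x,\bar M)$ and $-\bar Dc(M,\bar x)$ are uniformly convex, meaning that their boundaries have positive curvature.
\end{itemize}
We orient $\bar M$ so that $\det(-D\bar Dc)>0$.

The hypothesis missing from this list is the fourth order curvature condition (A3) of Ma, Trudinger and Wang \cite{MTW}. If its weak form is added, $F$ is a diffeomorphism \cite{TW}. If the weak form fails, Loeper \cite{Lo} showed that $F$ is discontinuous for some smooth positive densities. This happens, for example, for the squared distance on small discs in a negatively curved surface. The purpose of this article is to show that in dimension two a unique smooth solution exists even then, provided that it is not required to be a graph.

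Kim, McCann and Warren \cite{KMW} study the graph of $F$ as a surface in $M\times\bar M$. Put $dx_{12}=dx_1\wedge dx_2$. Where $F$ is smooth, the forms
\begin{equation}\label{eq:lie}
\omega=\sum_{i,j}\frac{\partial^2c}{\partial x_i\partial\bar x_j}\,dx_i\wedge d\bar x_j
\qquad\text{and}\qquad
\bar\rho\,d\bar x_{12}-\rho\,dx_{12}
\end{equation}
vanish on its graph. The graph is also \emph{spacelike}: the pseudo-metric $-\sum c_{x_i\bar x_j}dx_i\,d\bar x_j$ is positive definite on it. They deduce that it is calibrated by $\Phi=\frac12(\rho\,dx_{12}+\bar\rho\,d\bar x_{12})$ in a conformal pseudo-metric. We call any smooth surface on which the forms \eqref{eq:lie} vanish a \emph{Lie solution}. The name is taken from Delano\"e \cite{D2}, who uses it for maps.

Our main result, which combines Theorems \ref{th:main} and \ref{th:optimal}, is the following.

\begin{theorem}\label{th:intro}
Assume \textup{(A1)}, \textup{(A2)} and \textup{(A4)}. There is exactly one smoothly embedded closed disc $L\subset M\times\bar M$ such that
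\begin{enumerate}
\item $L$ is a Lie solution,
\item $\partial L$ is the graph of a diffeomorphism $\partial M\to\partial\bar M$,
\item $L$ is spacelike along $\partial L$.
\end{enumerate}
It depends smoothly on $\rho$ and $\bar\rho$. The optimal map is continuous on $M$ if and only if $L$ projects injectively to $M$, and its graph is then $L$. The optimal map is a diffeomorphism if and only if $L$ is spacelike everywhere.
\end{theorem}

The disc always solves a signed transportation problem, since the measure $\Phi|_L$ has marginals $\rho$ and $\bar\rho$. Where this measure is positive, $L$ is spacelike and calibrated. Where it is negative, $L$ has folded back and is timelike. A local example shows the transition. For $c=-x\cdot\bar x+x_2^2\bar x_1^2$ and equal constant densities, the surfaces
\[
x=\big(\tfrac13s^3+st^2-\varepsilon s,\ t\big),\qquad
\bar x=\big(s,\ s^2t+\tfrac13t^3-\varepsilon t\big)
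\]
are embedded Lie solutions with $dx_{12}=d\bar x_{12}=(s^2+t^2-\varepsilon)\,ds\wedge dt$. For $\varepsilon<0$ they are graphs of diffeomorphisms. At $\varepsilon=0$ the map ceases to be Lipschitz, and for $\varepsilon>0$ the surface folds.

Two further results concern optimal maps alone. Under (A1) and (A2), a planar optimal map has a smooth graph wherever it is continuous and sends interior points to interior points (Proposition \ref{prop:local}). If (A4) holds too, then for an open dense set of densities a continuous optimal map is a diffeomorphism (Corollary \ref{cor:generic}).

Without (A3), previous regularity results are partial or perturbative. De Philippis and Figalli \cite{DF} proved smoothness off a closed null set; see \cite{CLLLW} for a recent dimension bound for the quadratic cost. Warren \cite{Wa} described the Lie solutions near a given smooth one on a closed manifold. Brendle, L\'eger, McCann and Rankin \cite{BLMR} derived a priori estimates from the geometry of \cite{KMW}, assuming (A3). We know of no earlier existence theorem for smooth Lie solutions with arbitrary densities and no curvature hypothesis.

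Several of our tools are classical. Elliptic Monge--Amp\`ere equations in two variables describe pseudo-holomorphic curves. This point of view is due to Gromov \cite{Gr} and Labourie \cite{La}, and goes back to Lewy and Heinz, whose singular solutions the example above resembles (see \cite{Sc}). Holomorphic functions are applied to planar quadratic transportation in \cite{RS}. We confine our discs by pseudoconvexity, as in \cite{El}, and adapt the obliqueness argument of Urbas \cite{Ur} and Trudinger and Wang \cite{TW}.

The new ingredient is the area bound. The natural positive form on our curves is not closed, so Stokes' theorem does not control the number of folds. We pair the positive and negative sheets by Barannikov's theory \cite{Ba}, and obtain from the pairs a function whose Laplacian dominates the area. This is done in Section 2, which makes no reference to transportation. Section 3 contains the application.

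\section{The Area of a Folded Lagrangian Disc}

Let $M\subset\R^2$ be a smooth compact convex domain. On $M\times\R^2$ we use coordinates $(x,p)$ and the form $\omega=\sum dp_i\wedge dx_i$.

\begin{definition}
A \emph{spanning disc} is a smoothly embedded closed Lagrangian disc $L\subset M\times\R^2$ whose part over some collar of $\partial M$ is the graph of a smooth gradient. We orient it so that $dx_{12}>0$ there. Near a point where $dx_{12}|_L\neq0$, the disc is the graph of a gradient. We call this graph a \emph{positive} or \emph{negative sheet}, according to the sign of $dx_{12}$.
\end{definition}

Given a smooth function $a(x,p)$, let
\begin{equation}\label{eq:Theta}
\Theta=dp_1\wedge dx_2+dx_1\wedge dp_2-a\,dx_{12}.
\end{equation}
On a sheet $p=Du$ of sign $\pm$ we have $\Theta=\theta\,|dx_{12}|$, where
\begin{equation}\label{eq:theta}
\theta=\pm\big(\Delta u-a(x,Du)\big).
\end{equation}

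\begin{proposition}\label{prop:area}
Let $R,\Lambda,\delta>0$, and suppose $|a|\le\Lambda$ and $|D_pa|\le\Lambda$ for $|p|\le R$. If $L\subset\{|p|<R\}$ is a spanning disc on which $\Theta>\delta|dx_{12}|$, then
\[
\int_L\Theta\le 2m\big(\Lambda|M|+R|\partial M|\big),
\qquad m=\exp\frac{\Lambda^2R\diam M}{2\delta}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: a generating family.} Extend the potential from the collar to a compactly supported function on the exterior of $M$. This extends $L$ to an embedded Lagrangian plane in $\R^4$ which agrees with $\{p=0\}$ outside a compact set. By Eliashberg and Polterovich \cite{EP}, every such plane is the image of $\{p=0\}$ under a compactly supported Hamiltonian isotopy. By Sikorav \cite{Si}, applied after compactifying the base to a sphere, such an image has a generating family quadratic at infinity.

This means that there is a smooth function $S(x,e)$, $e\in\R^d$, equal to a nondegenerate quadratic form in $e$ for large $|e|$, such that $S_e$ vanishes transversally and $(x,e)\mapsto(x,S_x)$ maps $\{S_e=0,\ x\in M\}$ diffeomorphically onto $L$. The sheets over $x$ correspond to the nondegenerate critical points of $S(x,\cdot)$. We call the critical value the \emph{height} of the sheet. Each sheet is the graph of the gradient of its height.

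The hypotheses survive small perturbations of $S$, and $\int_L\Theta$ varies continuously. We may therefore assume that $S$ is a generic two-parameter family (see \cite[Chapter I]{HW}). The number of critical points is then bounded, and for $x$ outside a finite set $Y$ one of the following holds.
\begin{enumerate}
\item[(a)] All critical points are nondegenerate and have distinct values.
\item[(b)] All critical points are nondegenerate, and exactly two have the same value.
\item[(c)] The critical values are distinct, and exactly one critical point is degenerate. In suitable fibre coordinates near it,
\[
S=g(x)+e_1^3-3r(x)e_1+Q(e_2,\dots,e_d),
\]
where $Q$ is a nondegenerate quadratic form, $r=0$ and $dr\ne0$ at the point.
\end{enumerate}
Cases (b) and (c) occur along smooth curves.

\emph{Step 2: only two indices occur.} In case (c), two sheets of opposite sign appear over $\{r>0\}$, with heights $g\pm2r^{3/2}$. The Morse index of the higher sheet exceeds that of the lower by one. The Laplacian of the greater height tends to $+\infty$ as $r\downarrow0$. Since $\theta>0$, formula \eqref{eq:theta} shows that the higher sheet is the positive one.

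The complement of a finite set in $L$ is connected. It follows that all positive sheets have the same index, and that all negative sheets have index one less.

\emph{Step 3: pairing the sheets.} In cases (a) and (b), the Morse complex of $S(x,\cdot)$ modulo $2$ is thus a single linear map $\partial:C_+\to C_-$ between the spaces spanned by the positive and the negative sheets. Its homology is determined by the quadratic form at infinity, so it can be computed over the collar. Hence $\partial$ is onto, with one-dimensional kernel.

For a subspace $V\subset C_-$ and $z\in C_-$, let $\ell_V(z)$ be the minimum, over the chains in $z+V$, of the greatest height occurring in the chain. If $z\in V$ this is $-\infty$. In case (a), pair each positive sheet $i$ with the negative sheet of height $\ell_V(\partial i)$, where $V$ is spanned by the boundaries of the positive sheets lower than $i$. This is Barannikov's pairing, now called the barcode. We use the following standard properties \cite{Ba}.
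\begin{itemize}
\item The pairing depends only on $S(x,\cdot)$.
\item Every negative sheet is used once and is lower than its partner. One positive sheet is left over.
\item The transposed map, with heights reversed, gives the same pairs.
\item In case (c) the two new sheets are paired with each other, and the other pairs do not change.
\end{itemize}

We also need the behaviour in case (b), which is known as well \cite{CP,CEM}. Near such a point the Morse complex can be taken constant. The pairing depends only on the order of the positive sheets and the order of the negative sheets, so a crossing of sheets of opposite sign has no effect.

Suppose that two positive sheets $i,j$ cross, and let $V$ be spanned by the boundaries of the positive sheets below both. Only the partners of $i$ and $j$ can change. If $\ell_V(\partial i)\ne\ell_V(\partial j)$, these are the heights of their partners on both sides of the crossing. Otherwise the lower of $i,j$ is paired at the common height, and the higher at the smaller height $\ell_V(\partial i+\partial j)$. The case of two negative sheets follows by transposition. We conclude:
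\begin{equation}\label{eq:nested}
\parbox{0.82\textwidth}{if two pairs exchange partners, their intervals of heights are nested on both sides of the crossing.}
\end{equation}
Here the leftover sheet is regarded as paired with $-\infty$.

\emph{Step 4: a subharmonic function.} Let $u_0(x)$ be the height of the leftover sheet. For each pair let $\beta=u_+-u_->0$ be the difference of its heights. The largest $\beta$, taken to be zero when there is no pair, is locally $2R$-Lipschitz on $M\setminus Y$ and vanishes near $\partial M$. So every $\beta$ is less than $2R\diam M$. Put
\[
k=\frac{\Lambda^2}{4\delta},\qquad E(\beta)=\frac{e^{k\beta}-1}{k},\qquad
\Psi=m\,u_0+\sum_{\text{pairs}}E(\beta).
\]
Then $1\le E'\le m$ on $[0,2R\diam M]$, and $\Psi$ extends to a Lipschitz function on $M$.

In case (a), \eqref{eq:theta} gives $\Delta u_0\ge\theta_0-\Lambda$ and $\Delta\beta\ge\theta_++\theta_--\Lambda|D\beta|$. Since $\theta_\pm>\delta$,
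\begin{align*}
\Delta E(\beta)&\ge e^{k\beta}\big(\theta_++\theta_--\Lambda|D\beta|+k|D\beta|^2\big)\\
&\ge e^{k\beta}(\theta_++\theta_--\delta)\ \ge\ \tfrac12(\theta_++\theta_-).
\end{align*}
Therefore
\begin{equation}\label{eq:sub}
\Delta\Psi\ge\tfrac12\sum_{\text{sheets}}\theta-m\Lambda .
\end{equation}

We claim that \eqref{eq:sub} holds on $\inte M$ in the sense of distributions. In case (c) the new term is $E(4r_+^{3/2})$, whose Laplacian has no singular part. In case (b), either $\Psi$ is smooth, or it switches between two smooth expressions, one for each pairing. By \eqref{eq:nested} it is the larger of the two. For two finite intervals this follows from the convexity of $E$. When the leftover sheet is involved, it follows from $E'\le m$. So the singular part of $\Delta\Psi$ is nonnegative. Finally, the finite set $Y$ is removable because $\Psi$ is Lipschitz.

Near $\partial M$ we have $\Psi=mu_0$, so $|D\Psi|\le mR$ there. Integrating \eqref{eq:sub} gives $\frac12\int_L\Theta\le m\Lambda|M|+mR|\partial M|$.
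\end{proof}

\section{Application to Planar Transportation}

We assume (A1), (A2) and (A4) unless stated otherwise. The projections to $M$ and $\bar M$ are denoted by $\pi$ and $\bar\pi$.

\subsection{Choosing coordinates and a complex structure}

Fix $\bar x_0\in\inte\bar M$. Subtract $c(x,\bar x_0)$ from the cost, and use $-\bar Dc(x,\bar x_0)$ as the coordinate on $M$. Neither change affects the problem. Now $M$ is uniformly convex, and $-c=x\cdot(\bar x-\bar x_0)+O(|\bar x-\bar x_0|^2)$. Write $M=\{\varphi\le0\}$ with $d\varphi\neq0$ on $\partial M$, and put
\[
\nu=D\varphi,\qquad\tau=\nu^\perp,\qquad\text{where }(v_1,v_2)^\perp=(-v_2,v_1).
\]
Replace $\bar x$ by $p=-Dc(x,\bar x)$, and set
\begin{equation}\label{eq:data}
K_x=-Dc(x,\bar M),\qquad A=-D^2c,\qquad B=\det(-D\bar Dc)\,\rho/\bar\rho .
\end{equation}
We shall deform these data through a class in which no cost function is present.

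\begin{definition}
Let $K=(K_x)_{x\in M}$ be a smooth family of compact uniformly convex sets with $0\in\inte K_x$. Write
\[
N=\{(x,p):x\in M,\ p\in K_x\}=\{\varphi\le0,\ G\le0\},
\]
where $\xi:=G_p\ne0$ on $\{G=0\}$. Let $A(x,p)$ be a smooth symmetric matrix and $B(x,p)$ a smooth positive function. The triple $(K,A,B)$ is \emph{admissible} if
\begin{enumerate}
\item[(i)] $G_x+A\xi=0$ on $\{G=0\}$;
\item[(ii)] $(D^2\varphi-\nu\cdot D_pA)(\tau,\tau)>0$ on $N\cap\{\varphi=0\}$;
\item[(iii)] $A$ and $D_pA$ vanish at $p=0$.
\end{enumerate}
All data are extended smoothly to a neighbourhood of $N$.
\end{definition}

The triple \eqref{eq:data} is admissible. Condition (i) holds because $G$ can be taken to depend only on $\bar x$. The expression in (ii) is the second derivative of $\varphi$ along a curve with velocity $\tau$ on which $\bar Dc(\cdot,\bar x)$ is affine, so it is positive by (A4). Condition (iii) comes from the choice of coordinates.

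For an admissible triple put $\eta=dp-A\,dx$, $b=\sqrt B$ and
\[
\sigma=\eta_1\wedge\eta_2-B\,dx_{12}.
\]
For \eqref{eq:data} we have $\eta=-D\bar Dc\,d\bar x$. Hence $\omega$ is the first form in \eqref{eq:lie}, $\sigma$ is a positive multiple of the second, and the pseudo-metric is $\eta\cdot dx$.

Let $J$ be the almost complex structure whose $(1,0)$-forms are spanned by
\[
\zeta_1=b\,dx_1+i\eta_2,\qquad \zeta_2=\eta_1+ib\,dx_2.
\]
With $\Theta$ as in \eqref{eq:Theta} for $a=\tr A$, we find
\begin{equation}\label{eq:forms}
\zeta_1\wedge\zeta_2=-b\omega-i\sigma,\qquad
\tfrac i2\big(\zeta_1\wedge\bar\zeta_1+\zeta_2\wedge\bar\zeta_2\big)=b\,\Theta .
\end{equation}
So the surfaces on which $\omega$ and $\sigma$ vanish are exactly the $J$-curves, and $b\Theta$ is their area form in a Hermitian metric. On a graph $p=Du$ the equation reads
\[
\det W=B(x,Du),\qquad W=D^2u-A(x,Du),
\]
and $\Theta=\tr W\,dx_{12}$. The complex orientation agrees with $dx_{12}$ exactly when $W>0$, which means that the graph is spacelike. On every $J$-curve,
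\begin{equation}\label{eq:amgm}
\Theta>0\qquad\text{and}\qquad\Theta\ge2b\,|dx_{12}|.
\end{equation}

We use three facts about curves in almost complex $4$-manifolds.
\begin{itemize}
\item[(J1)] Two connected proper $J$-curves with different images meet at isolated points, with positive local intersection numbers. A smooth limit of embedded $J_j$-holomorphic discs, where $J_j\to J$ smoothly, is embedded if it is a single embedded sheet near its boundary \cite{Mc,MW}.
\item[(J2)] Let $J_j$-holomorphic discs lie in a compact set, have bounded area, and have boundaries in compact parts of totally real surfaces. If the structures and the surfaces converge smoothly, a subsequence converges to a connected tree of discs and spheres with the same boundary class. If only one component is nonconstant, the convergence is smooth up to the boundary after reparametrization \cite{Gr,IS}.
\item[(J3)] A $J$-holomorphic map of class $W^{1,q}$, $q>2$, is smooth, also up to any boundary arc which it maps into a smooth totally real surface \cite[Theorem B.4.1]{MS}.
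\end{itemize}

The complex orientation of $N$ is opposite to $dx_{12}\wedge dp_1\wedge dp_2$. Consider two different compact connected $J$-curves over a disc $M'\subset M$, whose oriented boundaries are disjoint graphs $p=f$ and $p=f'$ over $\partial M'$. Their intersection number depends only on the boundaries, so it can be computed with graphs of extensions of $f$ and $f'$. It is minus the winding number of $f-f'$. By (J1),
\begin{equation}\label{eq:wind}
\wind_{\partial M'}(f-f')\le0 .
\end{equation}

\subsection{What happens at the boundary}

Let
\[
\mathcal T=\{\varphi=G=0\},\qquad \chi=\xi\cdot\nu,\qquad \mathcal T^+=\mathcal T\cap\{\chi>0\}.
\]
For \eqref{eq:data}, $\mathcal T$ is the torus $\partial M\times\partial\bar M$. We call the zeros of $\chi$ on $\mathcal T$ \emph{glancing points}. For $v\in\R^2$ write $v^H=(v,Av)$ and $v^V=(0,v)$. With $d^cf=-df\circ J$, the definition of $J$ and (i) give
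\begin{equation}\label{eq:dc}
d^c\varphi=b^{-1}\tau\cdot\eta,\qquad\text{and}\qquad d^cG=b\,\xi^\perp\cdot dx\quad\text{on }\{G=0\}.
\end{equation}
A vector tangent to $\mathcal T$ with $dx=\tau$ has $d^cG=b\chi$. So $\mathcal T$ is totally real away from the glancing points.

\begin{lemma}\label{lem:hopf}
Let $X$ be a nonconstant $J$-holomorphic map from a connected surface into $N$, which is smooth up to the boundary and maps the boundary, if any, into $\mathcal T$. Then $X$ maps the interior into $\inte N$. At each boundary point $\chi\ne0$, the map $\pi\circ X$ is a local diffeomorphism, and $\chi W>0$.
\end{lemma}

\begin{proof}
The complex tangent line of $\{\varphi=0\}$ has the oriented basis $\nu^V,\tau^H$. That of $\{G=0\}$ has the oriented basis $\xi^H,(\xi^\perp)^V$. By \eqref{eq:dc}, the two Levi forms are positive multiples of
\begin{align*}
d(\tau\cdot\eta)(\nu^V,\tau^H)&=(D^2\varphi-\nu\cdot D_pA)(\tau,\tau)>0,\\
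d(\xi^\perp\cdot dx)\big(\xi^H,(\xi^\perp)^V\big)&=G_{pp}(\xi^\perp,\xi^\perp)>0 .
\end{align*}
For large $k$, the functions $e^{k\varphi}$ and $e^{kG}$ are therefore strictly plurisubharmonic near the corresponding faces of $N$. The strong maximum principle gives the first assertion.

By Hopf's lemma, $\varphi\circ X$ and $G\circ X$ have positive outward derivatives. The $x$-component of the positive tangent to the boundary is $\alpha\tau$ for some $\alpha$. The outward derivative of $G\circ X$ is the value of $d^cG$ on this tangent, which is $b\alpha\chi$. So $\alpha\chi>0$. Since the outward derivative of $\varphi\circ X$ is positive, the Jacobian of $\pi\circ X$ is nonzero and has the sign of $\alpha$. This is also the sign of $W$.
\end{proof}

\begin{definition}
A \emph{solution} for an admissible triple is a spanning disc $L\subset N$ with $\sigma|_L=0$ and $\partial L\subset\mathcal T^+$.
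\end{definition}

By Lemma \ref{lem:hopf}, a solution carries its complex orientation and has $W>0$ near $\partial L$. Let $p=Du$ be its boundary sheet. At each $x\in\partial M$,
\begin{equation}\label{eq:inside}
\xi\cdot(Du-q)>0\quad\text{for all }q\in\inte K_x,\qquad\text{and}\qquad\xi\cdot\nu>0.
\end{equation}
Hence $Du-q$ has winding number one for every continuous choice of $q(x)\in\inte K_x$. For \eqref{eq:data}, taking $q=0$ shows that $\bar\pi:\partial L\to\partial\bar M$ has degree one. Together with Lemma \ref{lem:hopf}, this shows that the solutions for \eqref{eq:data} are exactly the discs satisfying (1)--(3) of Theorem \ref{th:intro}.

Let $X_G=(G_p,-G_x)$. By (i), this is $\xi^H$ on $\{G=0\}$. At a glancing point $\nu^V$ is tangent to $\{G=0\}$, and differentiating (i) in that direction gives
\begin{equation}\label{eq:glancing}
X_G\chi=(D^2\varphi-\nu\cdot D_pA)(\xi,\xi).
\end{equation}
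There $\xi$ is parallel to $\tau$, so $X_G\chi>0$ by (ii).

\begin{lemma}\label{lem:oblique}
On the boundary of a solution, $\chi$ has a positive lower bound which is uniform over $C^\infty$-compact families of admissible triples.
\end{lemma}

\begin{proof}
Let $\chi_0>0$ be the minimum of $\chi$ on $\partial L$, attained at $q$. For a uniform small $\epsilon$ and a uniform large $C$, the function $\chi-\chi_0-C(e^{k\varphi}-1)$ is superharmonic on $L\cap\{\varphi>-\epsilon\}$ and nonnegative on the boundary of this set. So it is nonnegative, and it vanishes at $q$.

Regard $\chi$ and $G$ as functions of $x$ on the boundary sheet. At $q$ their gradients are $\alpha\nu$ and $W\xi=\mu\nu$, where $\alpha\le Ck$ and $\mu>0$. Take the scalar product of the first gradient with $\xi$. This gives
\[
Ck\chi_0\ge\alpha\chi_0=X_G\chi+\chi_p\cdot W\xi=X_G\chi+\mu\,G_{pp}(\nu,\nu).
\]
If $\chi_0$ is small then $q$ is close to a glancing point. There $G_{pp}(\nu,\nu)>0$, and $X_G\chi$ has a uniform positive lower bound.
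\end{proof}

\subsection{There is at most one solution}

We allow a less regular competitor, for later use.

\begin{lemma}\label{lem:unique}
Let $L$ be a solution. Let $L'\subset N$ be compact, and suppose that its part over $\inte M$ is a connected embedded $J$-curve. Suppose that over a collar of $\partial M$ it is the positively oriented graph of $Du'$, where $u'$ is $C^1$ up to the boundary. Suppose finally that its boundary lies in $\mathcal T\cap\{\chi\ge0\}$, and that $u'$ is smooth near the boundary points where $\chi>0$. Then $L'=L$.
\end{lemma}

\begin{proof}
Suppose not, and put $w=u'-u$ on the collar. The arc $\{\chi\ge0\}$ of $\partial K_x$ is a graph of $p\cdot\nu$ over $p\cdot\tau$, smooth where $\chi>0$. Hence $w_\nu=\kappa w_\tau$ on $\partial M$, where the difference quotient $\kappa$ is continuous, and is smooth near the zeros of $Dw$. Extend $\kappa$ constantly along normals and put
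\[
f=(w_\nu-\kappa w_\tau,\ w_\tau).
\]
Extend $f$ across $\partial M$ by reflection, oddly in the first component and evenly in the second. The extension is continuous.

Near a boundary zero of $f$, both $u$ and $u'$ are smooth with $W>0$. Subtracting their equations gives $a^{ij}w_{ij}=O(|Dw|)$ with $(a^{ij})$ positive definite. Consequently
\[
|Df|^2\le-C\det Df+C|f|^2,
\]
and this inequality is preserved by the reflection. By the representation theorem of Bers and Nirenberg \cite{BN}, a Lipschitz map satisfying it either vanishes identically near the point or has isolated zeros of negative index. The first case is excluded by (J1).

We may therefore shrink the collar until all zeros of $f$ lie on $\partial M$. The winding numbers of $f$ on the inner curve and on its reflection are opposite. The outer one minus the inner one is the sum of the indices, which is at most zero. Hence $\wind f\ge0$ on the inner curve. There $\wind Dw=\wind f+1\ge1$, contradicting \eqref{eq:wind}.
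\end{proof}

\subsection{Solutions do not degenerate}

\begin{proposition}\label{prop:compact}
Let admissible triples converge smoothly to an admissible triple, and let each have a solution $L_j$. Then $L_j$ converges smoothly to a solution for the limit.
\end{proposition}

\begin{proof}
By \eqref{eq:forms}, \eqref{eq:amgm} and Proposition \ref{prop:area}, the areas are bounded. By Lemma \ref{lem:oblique}, the boundaries stay away from the glancing points. So (J2) gives a limiting tree in $N$ with boundary in $\mathcal T^+$.

By Lemma \ref{lem:hopf}, the boundary of each nonconstant disc in the tree has positive degree over $\partial M$. The total degree is one, so there is exactly one such disc. If there were a nonconstant sphere, then by connectedness some such sphere would meet the disc. It lies in $\inte N$ by Lemma \ref{lem:hopf}, so its intersection number with the disc is positive by (J1). This is impossible, because $\inte N$ is contractible.

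The convergence is thus smooth. By Lemma \ref{lem:hopf}, the limit is a single graph over a collar of $\partial M$, and by (J1) it is embedded. So it is a solution. Lemma \ref{lem:unique} shows that the whole sequence converges.
\end{proof}

\subsection{Deforming to the quadratic cost}

Let $\mathbf D$ be the closed unit disc.

\begin{lemma}\label{lem:path}
Every admissible triple $(K,A,B)$ is joined to $(\mathbf D,0,1)$ by a smooth path of admissible triples.
\end{lemma}

\begin{proof}
The condition
\begin{equation}\label{eq:cond}
X_G\chi>0\quad\text{at the glancing points}
\end{equation}
involves only $K$. We first show that it is preserved by Minkowski combinations. Let $H(x,v)=\max_{p\in K_x}p\cdot v$. The projections of the orbits of $X_G$ on $\{G=0\}$ satisfy
\[
\mathcal E_H:=H_x(x,\dot x)-\tfrac d{dt}H_v(x,\dot x)=0.
\]
Compare the orbit through a glancing point with the curve $\partial M$, run with the same velocity. The $\nu$-components of their accelerations differ by $X_G^2\varphi=X_G\chi$. At that point $H_{vv}$ is a positive multiple of $\nu\otimes\nu$. So \eqref{eq:cond} says that $\mathcal E_H\cdot\nu>0$ along $\partial M$, for both of its orientations. This is linear in $H$. It holds for $K$ by \eqref{eq:glancing}, and for $\mathbf D$ because $M$ is uniformly convex. Hence it holds for $K^s=(1-s)\mathbf D+sK$.

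Choose any smooth family $\tilde A^s$ of symmetric matrices satisfying (i) for $K^s$. By \eqref{eq:glancing}, it satisfies (ii) near the glancing points. For $x\in\partial M$ these are the two points of $K^s_x$ where $p\cdot\tau$ is extreme. So (ii) holds wherever $p\cdot\tau$ is close to an extreme value. Let $\psi(s,x,p\cdot\tau)\in[0,1]$ be a cutoff supported in that region, equal to one near the extreme values and to zero near $p\cdot\tau=0$. We seek $A^s$ such that
\[
\text{(i) holds},\qquad A^s(\tau,\tau)=\psi\tilde A^s(\tau,\tau)\ \text{ on }\{\varphi=0\},\qquad A^s=0\ \text{ near }p=0.
\]
The second requirement implies (ii), since $\nu\cdot D_p\psi=0$ and $D^2\varphi(\tau,\tau)>0$.

These requirements are pointwise affine conditions, and they have local solutions. Near a glancing point we take $\tilde A^s$. At the other points of $\mathcal T$, the quantities $A\xi$ and $A(\tau,\tau)$ can be prescribed independently. Away from $\mathcal T$ there is no conflict between them. A partition of unity now gives $A^s$.

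Finally, for fixed $K$ the admissible pairs $(A,B)$ form a convex set. So the ends of the path $(K^s,A^s,1)$ can be joined to the two given triples, and the resulting path can be reparametrized to be smooth.
\end{proof}

Rename this path $(K^s,A^s,B^s)$, $0\le s\le1$, with $(\mathbf D,0,1)$ at $s=0$ and \eqref{eq:data} at $s=1$. Choose defining functions $G^s$ smoothly, with $G^0=|p|-1$ near $|p|=1$. Along the path there is no balance of mass, so we leave a scalar free. Let
\[
Z=\{(s,t)\in[0,1]\times\R:\ (K^s,A^s,e^tB^s)\text{ has a solution}\}.
\]

\begin{lemma}\label{lem:Z}
The set $Z$ is compact.
\end{lemma}

\begin{proof}
By Proposition \ref{prop:compact}, it suffices to bound $t$. Put $\epsilon=e^{t/2}$. The graph of $\epsilon Dv$ is a $J$-curve if
\[
\det\big(D^2v-\epsilon^{-1}A^s(x,\epsilon Dv)\big)=B^s(x,\epsilon Dv).
\]
By (iii), this equation extends smoothly to $\epsilon=0$, where it becomes $\det D^2v=B^s(x,0)$. On the uniformly convex domain $M$, the latter has a smooth uniformly convex solution with zero boundary values \cite{CNS}.

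By the implicit function theorem and the compactness of $[0,1]$, for all small $\epsilon$ and all $s$ we obtain a $J$-holomorphic graph over $M$ with $W>0$ and $\epsilon Dv\in\inte K^s_x$. If $(s,t)\in Z$, then $\wind_{\partial M}(Du-\epsilon Dv)=1$ by \eqref{eq:inside}. This contradicts \eqref{eq:wind}. So $t$ is bounded below on $Z$.

Proposition \ref{prop:area} now applies with constants independent of $(s,t)\in Z$. With \eqref{eq:amgm}, it gives $2e^{t/2}|M|\min\sqrt{B^s}\le\int_L\Theta\le C$.
\end{proof}

\begin{theorem}\label{th:main}
Under \textup{(A1)}, \textup{(A2)} and \textup{(A4)}, there is exactly one embedded disc satisfying \textup{(1)--(3)} of Theorem \ref{th:intro}. It depends smoothly on the densities.
\end{theorem}

\begin{proof}
Uniqueness is Lemma \ref{lem:unique}. For existence, let $L$ be the solution at a point of $Z$. Choose a Weinstein chart around $L$ whose fibres are the planes $\{x=\mathrm{const}\}$ near $\partial L$. Nearby spanning discs are the graphs of differentials $df$ of functions on $L$. For nearby $(s,t)$ consider the problem
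\begin{equation}\label{eq:defect}
\sigma|_{\mathrm{graph}(df)}=0,\qquad G^s(x,Du+Df)=\lambda\ \text{ on }\partial L,
\end{equation}
with unknowns $f\in C^{2,\alpha}(L)/\R$ and $\lambda\in\R$.

The variation field $V$ of $f$ satisfies $\iota_V\omega|_L=df$. By \eqref{eq:forms}, the form $\iota_V(b\omega+i\sigma)|_L$ has type $(1,0)$, so $\iota_V\sigma|_L=b\,d^cf$. The linearization of \eqref{eq:defect} is therefore
\begin{equation}\label{eq:lin}
(f,\lambda)\longmapsto\big(d(b\,d^cf)+\iota_Vd\sigma|_L,\ \ \xi\cdot Df-\lambda\big).
\end{equation}
The interior operator is elliptic without a zeroth order term, and the boundary operator is oblique. So \eqref{eq:lin} has index zero. For an element of the kernel with $f$ nonconstant, Hopf's lemma would give $\lambda>0$ at the maximum of $f$ and $\lambda<0$ at the minimum. Thus \eqref{eq:lin} is invertible, and \eqref{eq:defect} has a locally unique solution depending smoothly on $(s,t)$. It is smooth by Schauder theory.

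When $\lambda=0$ this disc lies in $N$, because on $L$ the function $G$ is negative in the interior and has positive outward derivative. Conversely, by Proposition \ref{prop:compact}, the solution varies continuously on $Z$. So near the given point, $Z$ is the zero set of $\lambda(s,t)$. By local uniqueness, the germ of $\lambda$ at a point of $Z$ does not depend on the chart or on its centre. Since $Z$ is compact, these germs define a smooth function $\lambda$ on a neighbourhood of $Z$ in $[0,1]\times\R$, with zero set $Z$. The Brouwer degree of $\lambda(s,\cdot)$ is then independent of $s$.

At $s=0$, Stokes' theorem applied to \eqref{eq:defect} gives $(1+\lambda)^2|\mathbf D|=e^t|M|$. For $e^t=|\mathbf D|/|M|$ a solution exists, since the quadratic optimal map between smooth uniformly convex planar domains with constant densities is a diffeomorphism up to the boundary \cite{D1}. So the degree is one.

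Hence $Z$ contains a point $(1,t)$. On the corresponding disc $\bar\rho\,d\bar x_{12}=e^t\rho\,dx_{12}$, and both projections have degree one. Integration gives $t=0$.

Finally, the solution varies continuously with the densities by Proposition \ref{prop:compact}. It therefore agrees with the solution of \eqref{eq:defect} in which the densities are taken as parameters, and so it varies smoothly.
\end{proof}

\subsection{What happens when the optimal map is continuous}

Let $\gamma$ be the optimal plan and $\Gamma$ its support. We use the standard consequences of duality under (A1). There are Lipschitz potentials with $u(x)+v(\bar x)+c(x,\bar x)\ge0$, with equality on $\Gamma$. Both projections of $\Gamma$ have a single preimage over almost every point. Continuity of $F$ refers to a suitable representative.

\begin{proposition}\label{prop:local}
Assume only \textup{(A1)} and \textup{(A2)}. If $F$ is continuous near $x_0\in\inte M$ and $F(x_0)\in\inte\bar M$, then near $(x_0,F(x_0))$ its graph is a smooth embedded Lie solution.
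\end{proposition}

\begin{proof}
Near $x_0$ the graph is $\Gamma$, and $u$ is $C^1$ with $Du=p$. Let $C_0=-D\bar Dc(x_0,F(x_0))$. As in \cite{MPW}, $c$-monotonicity and Taylor's formula give
\begin{equation}\label{eq:mono}
(x-x')\cdot C_0(\bar x-\bar x')\ge-\epsilon|x-x'||\bar x-\bar x'|
\end{equation}
for points of $\Gamma$ in a small neighbourhood, with $\epsilon$ as small as we wish. So $z=x+C_0\bar x$ is bi-Lipschitz on $\Gamma$ there. By invariance of domain, $\Gamma$ is a Lipschitz surface parametrized by $z$.

Almost every tangent plane is Lagrangian, because $p\cdot dx=du$, and satisfies $\eta\cdot dx\ge0$. On such a plane use $dx+\eta$ as a coordinate. It gives the same orientation as $z$. Then $dx=P$ and $\eta=I-P$, with $P$ symmetric and $0\le P\le I$. So $dx_{12}$, $d\bar x_{12}$ and $\Theta$ are all nonnegative on the plane.

For Borel sets $U\subset\Gamma$, the mass $\gamma(U)$ equals both $\int_{\pi U}\rho$ and $\int_{\bar\pi U}\bar\rho$. The area formula now gives $\sigma=0$ almost everywhere. Thus almost every tangent plane is a positively oriented complex line.

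The structure $J$ induces a bounded measurable conformal structure in the coordinate $z$. Solving the Beltrami equation gives a $J$-holomorphic homeomorphism $X$ from a disc onto a neighbourhood in $\Gamma$, of class $W^{1,q}$ for some $q>2$. It is smooth by (J3). At a critical point we would have $X(\zeta)=X(0)+\zeta^kv+O(|\zeta|^{k+1})$ with $k\ge2$ and $v\ne0$. Since $z$ is bi-Lipschitz on $\Gamma$, it is injective on the complex line through $v$. Then $z\circ X$ would have local degree $\pm k$, although it is injective. So $X$ is an embedding.
\end{proof}

\begin{theorem}\label{th:optimal}
Assume \textup{(A1)}, \textup{(A2)} and \textup{(A4)}, and let $L$ be the disc of Theorem \ref{th:main}. Then $F$ is continuous on $M$ if and only if $\pi|_L$ is injective, and in that case $\Gamma=L$. Moreover, $F$ is a diffeomorphism if and only if $L$ is spacelike.
\end{theorem}

\begin{proof}
Suppose that $F$ is continuous. Figalli, Kim and McCann \cite[Theorem 5.1]{FKM} showed, without (A3), that under our hypotheses $\Gamma$ never joins an interior point of one domain to a boundary point of the other. By Proposition \ref{prop:local}, $\Gamma$ is a $J$-curve over $\inte M$, and its boundary lies in $\mathcal T$.

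Consider a boundary point with $\chi\ne0$. For two nearby boundary points we have $x-x'\approx\alpha\tau$ and $C_0(\bar x-\bar x')\approx\beta\xi^\perp$, with small relative errors. Since $\tau\cdot\xi^\perp=\chi$, inequality \eqref{eq:mono} gives $\alpha\beta\chi\ge0$. So $|(z-z')\cdot\tau|$ is comparable to $|z-z'|$, and $z$ maps the boundary onto a Lipschitz graph. By invariance of domain, it maps a neighbourhood in $\Gamma$ onto one side of this graph.

Thus $\Gamma$ is locally a bi-Lipschitz half-disc. Reflecting its conformal structure and solving the Beltrami equation, we obtain a $J$-holomorphic parametrization which is $W^{1,q}$ up to the diameter. By (J3) and Lemma \ref{lem:hopf}, the potential is smooth near the point and $\chi W>0$. As $W\ge0$ on $\Gamma$, we get $\chi>0$. Lemma \ref{lem:unique} now gives $\Gamma=L$.

Conversely, suppose that $\pi|_L$ is injective. Then $L$ is the graph of a continuous map $F'$, and $\rho\,dx_{12}=\bar\rho\,d\bar x_{12}\ge0$ on $L$. Both projections have degree one, so $F'_\#\rho=\bar\rho$, and every regular value of $\bar\pi|_L$ has exactly one preimage. Let $u$ be a primitive of $p\cdot dx$ on $L$, viewed as a function on $M$. Stokes' theorem on $L$ shows that its weak gradient is $-Dc(x,F'(x))$. So $u$ is $C^1$.

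Let $\bar x\in\inte\bar M$ be a regular value, and minimize $u+c(\cdot,\bar x)$ over $M$. At a minimum on $\partial M$ its gradient would be a nonpositive multiple of $\nu$, contrary to \eqref{eq:inside}. So the minimum is interior, and by (A1) it is the unique preimage of $\bar x$. Thus, for almost every $x$, the function $u+c(\cdot,F'(x))$ is minimized at $x$. This proves that $F'$ is optimal.

If $L$ is spacelike, both projections are local diffeomorphisms of degree one, hence diffeomorphisms. If $F$ is a diffeomorphism, then $W$ is definite on all of $L=\Gamma$, and it is positive because it is so near the boundary.
\end{proof}

\begin{corollary}\label{cor:generic}
Assume \textup{(A1)}, \textup{(A2)} and \textup{(A4)}. For a $C^\infty$ open and dense set of pairs of smooth positive probability densities, the optimal map is either a diffeomorphism or discontinuous.
\end{corollary}

\begin{proof}
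The number $\mu=\min_L(dx_{12}/\Theta)$ depends continuously on the densities. By Theorem \ref{th:optimal}, $F$ is a diffeomorphism if $\mu>0$, and is discontinuous if $\mu<0$. Suppose that $\mu=0$ on an open set of densities. Fix a pair in this set and a point $q\in L$ where $dx_{12}|_L=0$. It is an interior point.

Vary $\rho$ by $\dot\rho$, of mean zero and supported in a small disc $U$ of the collar over which $L$ is a single sheet. The variation of $L$ is given by a function $f$ with field $V$. It satisfies
\[
\mathcal Lf:=d\,\iota_V(\bar\rho\,d\bar x_{12}-\rho\,dx_{12})|_L=\dot\rho\,dx_{12},\qquad \xi\cdot Df=0\ \text{ on }\partial L.
\]
Since $dx_{12}$ stays nonnegative under variations of either sign, the form $\mathcal Df:=d(\iota_Vdx_{12})|_L$ vanishes at $q$. After a rotation, $T_qL=\{dx_1=\eta_2=0\}$. On the covector $k_1\eta_1+k_2\,dx_2$, the principal symbol of $\mathcal D$ at $q$ is a nonzero multiple of $k_1^2$.

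Define a distribution $T$ on $\inte L$ by $\langle T,g\rangle=\mathcal Df(q)$, where $\mathcal Lf=g$ and $\xi\cdot Df$ is constant on $\partial L$. This is possible because \eqref{eq:lin} is invertible. Then $\mathcal L^*T=\mathcal D^*\delta_q$, and we have just shown that $T$ is constant on $U$. Constants solve the adjoint equation. By unique continuation, $T$ differs from a constant by a distribution supported at $q$. Comparing leading terms, we find that the definite symbol of $\mathcal L$ divides $k_1^2$, which is impossible.
\end{proof}

\begin{remark}
Combined with \cite{TW} and \cite{Lo}, Theorem \ref{th:intro} identifies the role of the weak Ma--Trudinger--Wang condition in this setting: it holds exactly when $L$ is spacelike for all densities. When $L$ folds it is not the optimal plan, and we make no claim about the structure of the discontinuities of $F$.

The method is tied to dimension two. At a fold, one eigenvalue of $W$ passes through infinity and another through zero. Beyond the fold $W$ has two negative eigenvalues, so in dimension three or more the equation ceases to be elliptic there.
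\end{remark}

\end{document}
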